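\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\minpoly}{minpoly}
\DeclareMathOperator{\GL}{GL}

\title{Probabilistic analysis of the block Wiedemann algorithm\\ with finitely many terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Wiedemann algorithm obtains the minimal polynomial of an $n\times n$ matrix over $\F_q$ from a random projection of its powers to $b\times b$ blocks. The worst case probability that the infinite projected sequence has the right minimal polynomial is known exactly, but the algorithm computes only about $2n/b$ terms. We study the probability that the sequence has the right minimal polynomial and is also the unique extension of least degree of its first $N$ terms. For $b\ge2$ we give an explicit bound on the probability of failure, valid for every finite field, every matrix and every $N$. For fixed $q,b$ and large $n$, the bound is sharp to within a factor $1+O(q^{-\lfloor b/2\rfloor})$, uniformly in $N$. With fewer than $2\lceil n/b\rceil$ terms the worst case always fails, and with $2\lceil n/b\rceil+3$ terms failure has probability below $2q^{1-b}$. The analysis covers rectangular blocks and the $r$ leading invariant factors, for $r$ less than both block dimensions.
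\end{abstract}

\section{Introduction}\label{intro}

Let $A\in\F_q^{n\times n}$ and $\bar A=(I,A,A^2,\ldots)$. The block version \citep{Cop94} of the algorithm of \citet{Wie86} draws independent, uniformly random $U\in\F_q^{a\times n}$ and $V\in\F_q^{n\times b}$. It computes the first $N$ terms of $S=U\bar AV$ and finds a matrix generator of least determinantal degree for them. The largest invariant factor of this generator is the candidate for $\minpoly(A)$. Two things can go wrong. The projection may lose a factor of the minimal polynomial, or $N$ terms may be too few to determine $S$. The second is impossible if $N\ge2n$, but blocking is economical only when $N$ is near $n/a+n/b$.

\citet[theorem 20]{HJS16} found the exact worst case probability of the first kind of failure for $a=b$. They later extended it to the $r$ leading invariant factors \citep{HJS18}. Both results concern the infinite sequence. The analyses of finite length by \citet{Kal95} and \citet{KV04} need a large field. That of \citet{Vil97} applies to small fields, under conditions relating the block dimensions to each other or to the number of invariant factors.

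In this paper both kinds of failure are treated together, for any matrix over any finite field. Throughout we assume $1\le r<\min(a,b)$. Let $P_r(A,N)$ be the probability that $S$ has the same $r$ leading invariant factors as $A$ and is determined by its first $N$ terms (definition \ref{def:P}). Let $P_r(n,N)$ be its minimum over $A\in\F_q^{n\times n}$. We write $P_r(A)$ and $P_r(n)$ when $N=\infty$, and suppress $q,a,b$ from the notation. We show that truncation multiplies the worst case probability by very nearly an explicit factor $Z=Z(n,N)$, given in \eqref{eq:Z}:
\[
P_r(n)\bigl(Z-\varepsilon(1-Z)\bigr)\ \le\ P_r(n,N)\ \le\ P_r(n)Z+O(q^{-\gamma n}),
\]
where
\begin{equation}\label{eq:eps}
\varepsilon=(1+4q^{-\lfloor a/2\rfloor})(1+4q^{-\lfloor b/2\rfloor})-1 .
\end{equation}
The lower bound holds for all $n$ and $N$. In the upper bound, $\gamma>0$ and the implied constant depend only on $q,a,b,r$. The earlier worst case theorems correspond to $N=\infty$, where $Z=1$. For instance, square blocks of size $22$ and $2\lceil n/22\rceil+3$ terms give the minimal polynomial with probability above $1-10^{-6}$, whatever the field and the matrix.

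The main device is to condition on the invariant factors of $S$. The left and right generators of $S$ then span independent, uniformly distributed lattices, however much of $A$ was lost in the projection. Section \ref{defs} gives the definitions. Section \ref{given} makes this reduction and studies the degrees of a random lattice, leading to theorem \ref{thm:given} for a given matrix. The main result is theorem \ref{thm:main} in section \ref{worst}. It is followed by simpler bounds, numerical values and a comparison with earlier work. Section \ref{concl} says what remains open.

\section{Definitions and reduced bases}\label{defs}

Write $\F=\F_q$, $R=\F[x]$ and $K=\F(x)$. Let $R_{<t}$ be the space of polynomials of degree less than $t$, and put $|g|=q^{\deg g}$. The unit vectors are $e_1,e_2,\ldots$, and $\#X$ is the cardinality of $X$. Invariant factors are listed largest first and padded with ones. The facts on polynomial matrices and realizations recalled here can be found in \citet[chapter 6]{Kai80}.

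A \emph{lattice} is a submodule $L\subseteq R^b$ of finite codimension $\nu$ over $\F$. Its \emph{type} is the isomorphism class of the module $R^b/L$. There are finitely many lattices of each type, and by the Smith form $\GL_b(R)$ permutes them transitively. A \emph{uniform lattice} is one drawn uniformly from those of a fixed type.

Every lattice has a \emph{reduced} basis, that is, a basis matrix $B$ whose column degrees $d_1,\ldots,d_b$ sum to $\deg\det B=\nu$. Up to order these degrees depend only on $L$. A reduced basis has the predictable degree property, $\deg Bc=\max_j(d_j+\deg c_j)$ for $c\in R^b$. Hence $\dim(L\cap R_{<t}^b)=\sum_j\max(t-d_j,0)$, and for $t\ge0$,
\[
R_{<t}^b+L=R^b\quad\Longleftrightarrow\quad t\ge\beta(L):=\max_jd_j .
\]
The same property shows that the reduced bases of $L$ with degree list $d$ are the matrices $BG$ with $G\in\Gamma(d)$, where $\Gamma(d)$ is the finite group of unimodular matrices satisfying $\deg G_{ij}\le d_j-d_i$.

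A linearly generated sequence $S$ of $a\times b$ matrices has a rational series $T=\sum_iS_ix^{-i-1}$. Let $L(S)$ be the kernel of the map $R^b\to(K/R)^a$ induced by $T$. Its bases are the minimal right generators of $S$. The \emph{invariant factors} and the \emph{degree} $\nu(S)$ of $S$ are the invariant factors and the dimension of $M(S)=R^b/L(S)$. The first invariant factor is $\minpoly(S)$. By the Smith--McMillan form of $T$, the transposed sequence satisfies $M(S^T)\cong M(S)$. Put
\[
\alpha(S)=\beta(L(S^T)),\qquad \beta(S)=\beta(L(S)).
\]
The block Hankel matrix $(S_{i+j})$ has rank $\nu(S)$, which is also the least order of a matrix $A_0$ in a realization $S=U_0\bar A_0V_0$. The numbers $\alpha(S)$ and $\beta(S)$ are the least numbers of leading block rows and block columns that attain this rank.

We say that $S$ is \emph{determined by $N$ terms} if no other sequence of degree at most $\nu(S)$ begins with $S_0,\ldots,S_{N-1}$. This is the condition under which every algorithm that finds a least degree realization of these terms, such as that of \citet{DMK74}, must recover $S$. The following criterion is classical in partial realization theory (see \citealp{Tet70}).

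\begin{lem}\label{lem:det}
$S$ is determined by $N$ terms if and only if $\alpha(S)+\beta(S)\le N$.
\end{lem}
\begin{proof}
The case $S=0$ is trivial. Otherwise take a realization $(U_0,A_0,V_0)$ of order $\nu=\nu(S)$. The leading Hankel matrix of $\alpha\times\beta$ blocks has rank $\nu$. It factors as $XY$, where $X$ has block rows $U_0A_0^i$ and $Y$ has block columns $A_0^jV_0$.

Suppose $\alpha+\beta\le N$, and take a second realization, of order at most $\nu$, with the same first $N$ terms. Then $XY=X'Y'$ and $XA_0Y=X'A_0'Y'$. The first equation forces the order to be $\nu$, with $X'=XG^{-1}$ and $Y'=GY$ for a nonsingular $G$. The second gives $A_0'=GA_0G^{-1}$. Thus the two sequences agree.

Suppose $\alpha+\beta>N$. Choose nonzero vectors $w,z$ with $U_0A_0^iw=0$ for $i<\alpha-1$ and $z^TA_0^jV_0=0$ for $j<\beta-1$. Replacing $A_0$ by $A_0+wz^T$ leaves the terms of index below $\alpha+\beta-1$ unchanged. It adds $(U_0A_0^{\alpha-1}w)(z^TA_0^{\beta-1}V_0)\ne0$ to the next term.
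\end{proof}

\begin{defn}\label{def:P}
The projection $S=U\bar AV$ is \emph{$r$-faithful} if its first $r$ invariant factors are those of $xI-A$. We let $P_r(A,N)$ be the probability that $S$ is $r$-faithful and determined by $N$ terms.
\end{defn}

Our formulas use the products
\[
\sigma_b(k)=\prod_{i=k+1}^{k+b-1}(1-q^{-i})\quad(k\ge0),\qquad \sigma_b(k)=0\quad(k<0).
\]
For each $\nu$, the function $t\mapsto\sigma_b(bt-\nu)$ is a distribution function on the integers. Define
\begin{equation}\label{eq:Z}
Z(\nu,N)=\sum_{s}\bigl(\sigma_a(as-\nu)-\sigma_a(as-a-\nu)\bigr)\,\sigma_b\bigl(b(N-s)-\nu\bigr).
\end{equation}
This finite sum is $\Prob(\alpha^*+\beta^*\le N)$ for independent $\alpha^*,\beta^*$ with distribution functions $\sigma_a(at-\nu)$ and $\sigma_b(bt-\nu)$. In particular it is nonincreasing in $\nu$.

\section{Probability Computation, Given Matrix and Length}\label{given}

Subsection \ref{reduce} reduces the effect of truncation to the distribution of $\beta(L)$ for a uniform lattice. Subsection \ref{lattice} compares that distribution with $\sigma_b$. The results are combined in subsection \ref{combine} and illustrated in subsection \ref{examples}.

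\subsection{Reduction to Uniform Lattices}\label{reduce}

Let $M_A$ be $\F^n$ with $x$ acting as $A$. Define $R$-linear maps
\[
\phi:R^b\to M_A,\quad e_j\mapsto Ve_j,\qquad
\psi:M_A\to(K/R)^a,\quad y\mapsto U(xI-A)^{-1}y .
\]
Each homomorphism $\phi$ comes from exactly one $V$. Each $\psi$ comes from exactly one $U$, for which $Uy$ is the coefficient of $x^{-1}$ in $\psi(y)$. So $\phi$ and $\psi$ are independent, uniformly random homomorphisms. The map induced by the series $T$ of $S=U\bar AV$ is $\psi\phi$. Therefore $M(S)$ is a subquotient of $M_A$. Its invariant factors divide the corresponding ones of $xI-A$, and $\nu(S)\le n$.

\begin{lem}\label{lem:indep}
For any $A$, conditional on the isomorphism class of $M(S)$, the lattices $L(S^T)\subseteq R^a$ and $L(S)\subseteq R^b$ are independent and uniform.
\end{lem}
\begin{proof}
For $G\in\GL_a(R)$ and $H\in\GL_b(R)$, the pair $(G\psi,\phi H)$ has the same distribution as $(\psi,\phi)$. This substitution replaces $T$ by $GTH$ modulo polynomial matrices. It keeps the class of $M(S)$ and replaces the two lattices by $(G^T)^{-1}L(S^T)$ and $H^{-1}L(S)$. The group $\GL_a(R)\times\GL_b(R)$ is transitive on pairs of lattices of a given type, so all such pairs are equally likely.
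\end{proof}

\subsection{Probability for a Uniform Lattice}\label{lattice}

In this subsection $L\subseteq R^b$ is a uniform lattice of codimension $\nu$, and $g$ is the random monic polynomial defined by $L\cap Re_1=gRe_1$.

\subsubsection{Bounds for Every Type}

Let $W_m$ be the span over $\F$ of the first $m$ vectors of the list $e_1,\ldots,e_b$, $xe_1,\ldots,xe_b$, $x^2e_1,\ldots$, with $W_m=0$ for $m\le0$. For $k\ge0$ put
\[
\pi_k=\Prob(W_{\nu+k}+L=R^b).
\]
Thus $\Prob(\beta(L)\le t)$ is $\pi_{bt-\nu}$ if $bt\ge\nu$, and zero otherwise.

\begin{lem}\label{lem:mean}
Let $b\ge1$. For all $m$ we have $\E\,\#(L\cap W_m)\le1+q^{m-\nu}$, and for $k\ge0$ we have $1-\pi_k\le q^{-k}/(q-1)$.
\end{lem}
\begin{proof}
Let $p\in R^b$ be nonzero and let $c$ be the gcd of its entries. Some element of $\GL_b(R)$ takes $p$ to $ce_1$, so
\[
\Prob(p\in L)=\Prob(g\mid c)=\Prob(p\in gR^b).
\]
Summing over $p\in W_m$ gives
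\[
\E\,\#(L\cap W_m)=\E\,\#(gR^b\cap W_m)=\E\max(1,q^m|g|^{-b}).
\]
For large $m$ the left side is $q^{m-\nu}$ and the right side is $q^m\E|g|^{-b}$. Hence $\E|g|^{-b}=q^{-\nu}$. Bounding the maximum by the sum proves the first claim.

If $W_{\nu+k}+L$ has codimension $h$, then $\#(L\cap W_{\nu+k})=q^{k+h}$. So $\E(q^h-1)\le q^{-k}$, and the second claim follows.
\end{proof}

For $q=2$ and $k=0$ this bound says nothing. The next lemma handles small $k$ by removing one vector of the list at a time.

\begin{lem}\label{lem:step}
For $k\ge1$ we have $\pi_{k-1}\ge(1-q^{-k})\pi_k-q^{-b}$. Also $\pi_0\ge(1-q^{-1})\pi_1$.
\end{lem}
\begin{proof}
Write $m=\nu+k=bt+j$ with $1\le j\le b$. A vector $p\in W_m$ has degree at most $t$ in its first $j$ entries and at most $t-1$ in the others. Let $\ell(p)\in\F^b$ list its coefficients in these degrees. The kernel of $\ell$ on $W_m$ is $W_{m-b}$, and the kernel of its $j$-th coordinate is $W_{m-1}$.

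Let $\Omega$ be the event $W_m+L=R^b$, and let $Y=\ell(L\cap W_m)$. On $\Omega$ the space $L\cap W_m$ has dimension $k$, and $W_{m-1}+L\ne R^b$ exactly when this space lies in $W_{m-1}$. Thus
\begin{equation}\label{eq:step}
\pi_k-\pi_{k-1}=\Prob(\Omega\text{ and }c\in Y^\perp)
\end{equation}
for $c=e_j$.

Equation \eqref{eq:step} holds for every $c$ outside the subspace $C=\{c:c_1=\cdots=c_j=0\}$. To see this, take a nonsingular constant $j\times j$ matrix with last row $(c_1,\ldots,c_j)$. Form its direct sum with $I_{b-j}$, and put $xc_{j+1},\ldots,xc_b$ in the remaining places of row $j$. The result $H$ is unimodular, $HW_m=W_m$, and $\ell(Hp)_j=c^T\ell(p)$. Since $HL$ is distributed as $L$, the claim follows.

Now average \eqref{eq:step} over $c\notin C$. As $C$ has codimension $j$,
\[
\frac{\#(Y^\perp\setminus C)}{\#(\F^b\setminus C)}\le\frac{(1-q^{-j})\,\#Y^\perp}{(1-q^{-j})\,q^b}=\frac1{\#Y}.
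\]
On $\Omega$ the last quantity equals $q^{-k}\#(L\cap W_{m-b})$. By lemma \ref{lem:mean},
\[
\pi_k-\pi_{k-1}\le q^{-k}\Bigl(\pi_k+\E\bigl[1_\Omega\,(\#(L\cap W_{m-b})-1)\bigr]\Bigr)\le q^{-k}(\pi_k+q^{k-b}).
\]
When $k=1$ the expectation is zero, because a nonzero $p\in L\cap W_{m-b}$ would give two independent vectors $p,xp\in L\cap W_m$.
\end{proof}

\begin{thm}\label{thm:bounds}
Let $b\ge2$, let $L\subseteq R^b$ be a uniform lattice of any type, of codimension $\nu$, and let $k=bt-\nu\ge0$. Then
\begin{enumerate}
\item $\Prob(\beta(L)>t)\le q^{-k}/(q-1)$,
\item $\Prob(\beta(L)>t)\le q^{-1}+q^{-2}$,
\item $\Prob(\beta(L)>t)\le(1+4q^{-\lfloor b/2\rfloor})(1-\sigma_b(k))$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is lemma \ref{lem:mean}. For part 2, the two lemmas give
\[
\pi_k\ge\pi_0\ge\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac1{q(q-1)}\Bigr)=1-q^{-1}-q^{-2}.
\]

Part 3. Put $\omega_k=\prod_{i>k}(1-q^{-i})$ and $\Delta_k=\max(\omega_k-\pi_k,0)$. Bonferroni's inequality gives
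\[
\omega_k\le1-\frac{q^{-k}}{q-1}+\frac{q^{-2k}}{(q-1)(q^2-1)},
\qquad\text{so}\qquad
\Delta_k\le\frac{q^{-2k}}{(q-1)(q^2-1)}
\]
by lemma \ref{lem:mean}. Also $\Delta_{k-1}\le\Delta_k+q^{-b}$ by lemma \ref{lem:step}. If $k\ge\lceil b/2\rceil$, the first estimate gives $q^{k+1}\Delta_k\le\frac23q^{-\lceil b/2\rceil}$. If $k=\lceil b/2\rceil-j$ with $j\ge1$, the two together give $\Delta_k\le(j+\frac13)q^{-b}$, whence
\[
q^{k+1}\Delta_k\le(j+\tfrac13)q^{1-j}q^{-\lfloor b/2\rfloor}\le\tfrac43q^{-\lfloor b/2\rfloor}.
\]
Next, $\omega_k=\sigma_b(k)\,\omega_{k+b-1}$, so
\[
q^{k+1}(\sigma_b(k)-\omega_k)\le q^{k+1}(1-\omega_{k+b-1})\le\frac{q^{2-b}}{q-1}\le2q^{-\lfloor b/2\rfloor}.
\]
Therefore $\sigma_b(k)-\pi_k\le4q^{-\lfloor b/2\rfloor}q^{-k-1}$. Finally $q^{-k-1}\le1-\sigma_b(k)$, since $b\ge2$.
\end{proof}

\subsubsection{Types with a Large Invariant Factor}

We now show that $\sigma_b(k)$ is the true probability, up to a small error, when the first invariant factor has degree well above $\nu/b$. We start with a zeta function count of a standard kind. Its proof is the only place where we use vector bundles on the projective line.

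\begin{lem}\label{lem:count}
Let $d_1,\ldots,d_b$ and $d'_1,\ldots,d'_{b-1}$ be integers with $d_j>d'_i$ for all $i,j$. Let $Q\in R^{(b-1)\times b}$ be uniformly random subject to $\deg Q_{ij}\le d_j-d'_i$. Call $Q$ \emph{regular} if its maximal minors are coprime and the matrix of coefficients of $x^{d_j-d'_i}$ in $Q_{ij}$ has rank $b-1$. Then
\[
\Prob(Q\text{ is regular})=\prod_{\rho=2}^b(1-q^{-\rho})(1-q^{1-\rho}).
\]
\end{lem}
\begin{proof}
Row $i$ is a map from $\cO(d'_i)$ to $\mathcal E=\bigoplus_j\cO(d_j)$. Regularity means that the rows are independent at every point of the projective line. Order the rows so that the $d'_i$ are nonincreasing, and suppose the first $i-1$ are everywhere independent. They span a subbundle $\mathcal F$ with $H^1(\mathcal F(-d'_i))=0$. So row $i$ induces a uniformly random section of $\mathcal G=(\mathcal E/\mathcal F)(-d'_i)$, a bundle of rank $\rho=b-i+1$. We need the probability that this section has no zero.

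By Grothendieck's splitting theorem $\mathcal G$ is a sum of line bundles. Their degrees are at least $1$, since $\mathcal G$ is a quotient of $\mathcal E(-d'_i)$. Thus, if $\mathcal G$ has $q^h$ sections, then $\mathcal G(-l)$ has $n_l=q^{h-\rho l}-1$ nonzero sections for $l=0,1,2$. Classify nonzero sections by their divisor of zeros. Effective divisors have generating function $1/((1-z)(1-qz))$. By inversion, the number of sections of $\mathcal G$ without zeros is
\[
n_0-(q+1)n_1+qn_2=q^h(1-q^{-\rho})(1-q^{1-\rho}).
\]
Multiplying the probabilities over the rows proves the lemma.
\end{proof}

Fix for the moment a monic $g$ of degree $D$, and a lattice $L'\subseteq R^{b-1}$ with reduced basis $B'$ of degrees $d'_1,\ldots,d'_{b-1}$. For a row vector $\eta\in R^{b-1}$ let $L_\eta$ be the lattice with basis
\[
\begin{pmatrix}g&\eta\\0&B'\end{pmatrix}.
\]
Its codimension is $\nu=D+\sum_id'_i$. The $q^{(b-1)D}$ residues of $\eta$ modulo $g$ give, once each, the lattices that meet $Re_1$ in $gRe_1$ and project onto $L'$ in the last $b-1$ coordinates.

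\begin{lem}\label{lem:exact}
Suppose $b\ge2$, $k=bt-\nu\ge0$ and $\beta(L')<t-k$. Fix $\eta_0$, and let $\eta=\eta_0+wB'$ with $w$ uniformly random in $R_{<D}^{b-1}$. Then $\Prob(\beta(L_\eta)\le t)=\sigma_b(k)$.
\end{lem}
\begin{proof}
We first show that $\eta$ may be replaced by a uniformly random residue modulo $g$. Note that $D-t=\sum_i(t-d'_i)-k>0$. Because $R_{<t}^{b-1}+L'=R^{b-1}$, we have $\beta(L_\eta)\le t$ exactly when $R_{<t}^b+L_\eta$ contains $Re_1$. By predictable degrees this means
\[
gR+R_{<t}+\sum_i\eta_iR_{<t-d'_i}=R .
\]
The linear forms on $R$ vanishing on $gR+R_{<t}$ are those sending $y$ to the coefficient of $x^{-1}$ in $hy/g$, for $h\in R_{<D-t}$. So the event depends only on the coefficients of $x^{-1},\ldots,x^{-(D-d'_i)}$ in the series $\eta_i/g$.

These coefficients are jointly uniform if $\eta$ is uniform modulo $g$. They are also jointly uniform for $\eta_0+wB'$, because the linear map from $w$ to the corresponding coefficients of $wB'/g$ is onto. Indeed, given a row $z$ of Laurent series in $1/x$, let $w$ be the polynomial part of $gzB'^{-1}$. Then entry $i$ of $wB'/g-z$ has degree less than $d'_i-D$. Reducing $w$ modulo $g$ changes $wB'/g$ only by polynomials.

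So let $\eta$ be uniform modulo $g$. Fix a sorted list $d=(d_1,\ldots,d_b)$ with sum $\nu$ and all $d_j\le t$. Then $d_j\ge t-k>d'_i$. We count the reduced bases with degrees $d$ of all the lattices $L_\eta$. Such a basis has a first row $y$ and remaining rows $B'Q$. The conditions on $y$ and $Q$ are that $\deg y_j\le d_j$, that $\deg Q_{ij}\le d_j-d'_i$, that $Q$ has coprime maximal minors, and that
\begin{equation}\label{eq:detg}
\det\begin{pmatrix}y\\Q\end{pmatrix}\in\F^\times g .
\end{equation}
The degree bounds allow this determinant to have degree at most $D$, and degree $D$ requires the coefficient matrix in lemma \ref{lem:count} to have full rank. So $Q$ must be regular.

Fix a regular $Q$. The determinant is a linear map from the space of rows $y$, of dimension $\nu+b$, to $R_{<D+1}$. Its kernel consists of the rows $vQ$. Here $v$ is polynomial because the minors are coprime, and $\deg v_i\le d'_i$ because the coefficient matrix has full rank. The kernel thus has dimension $\nu-D+b-1$, and the map is onto. Hence \eqref{eq:detg} has $(q-1)q^{\nu-D+b-1}$ solutions $y$.

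There are $q^{bD-\nu+b(b-1)}$ matrices $Q$ within the degree bounds. Apply lemma \ref{lem:count}, and divide by the number $\#\Gamma(d)$ of bases per lattice and the number $q^{(b-1)D}$ of lattices. This gives
\begin{align}
\Prob(L_\eta\text{ has degrees }d)
&=\frac{(q-1)q^{b^2-1}}{\#\Gamma(d)}\prod_{\rho=2}^b(1-q^{-\rho})(1-q^{1-\rho})\notag\\
&=\sigma_b(0)\,\frac{\#\GL_b(\F)}{\#\Gamma(d)}.\label{eq:mass}
\end{align}

It remains to sum over $d$. The lists $\lambda=(t-d_j)_j$ run through all sorted lists of $b$ nonnegative integers with sum $k$, and transposition shows $\#\Gamma(\lambda)=\#\Gamma(d)$. There are $q^{bk}\#\GL_b(\F)$ reduced matrices with column degrees $\lambda$. So $q^{bk}\sum_d\#\GL_b(\F)/\#\Gamma(d)$ is the total number of lattices of codimension $k$. By the Hermite form this number is the coefficient of $z^k$ in $\prod_{i=1}^b(1-q^iz)^{-1}$. By the $q$-binomial theorem it equals $q^{bk}\sigma_b(k)/\sigma_b(0)$. Thus the probabilities \eqref{eq:mass} sum to $\sigma_b(k)$.
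\end{proof}

\begin{thm}\label{thm:limit}
Let $b\ge2$ and let $L\subseteq R^b$ be a uniform lattice of type $M$ and codimension $\nu$. Let $s$ be the first invariant factor of $M$, and let $\tau(s)$ be its number of monic divisors. If $k=bt-\nu\ge0$, then
\[
\bigl|\Prob(\beta(L)\le t)-\sigma_b(k)\bigr|\le2\tau(s)\,q^{\nu/b-\deg s+b(k+1)}.
\]
\end{thm}
\begin{proof}
Let $L'$ be the projection of $L$ to the last $b-1$ coordinates. The unimodular matrix $\left(\begin{smallmatrix}1&w\\0&I\end{smallmatrix}\right)$ preserves the distribution of $L$, fixes $g$ and $L'$, and takes $L_\eta$ to $L_{\eta+wB'}$. By lemma \ref{lem:exact}, the probability of $\beta(L)\le t$ given $g$ and $L'$ is therefore $\sigma_b(k)$ whenever $\beta(L')<t-k$.

Conditional on its type, $L'$ is uniform, since its distribution is invariant under $\GL_{b-1}(R)$. Its codimension is $\nu-\deg g$. By lemma \ref{lem:mean}, the difference to be estimated is at most
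\begin{equation}\label{eq:err}
\Prob(\beta(L')>t-k-1)\le q^{\nu-(b-1)(t-k-1)}\,\E|g|^{-1}\le q^{\nu/b+b(k+1)}\,\E|g|^{-1}.
\end{equation}
(For types of codimension above $(b-1)(t-k-1)$, the conditional bound used here exceeds $1$ and is trivial.)

To bound the expectation, regard $L$ as the kernel of a uniformly random surjection $R^b\to M$, and compose with a fixed surjection $M\to R/sR$. The kernel $L_1$ of the composite has a $\GL_b(R)$-invariant distribution, so it is uniform of type $R/sR$. The order of $e_1$ modulo $L_1$, meaning the monic generator of its annihilator, divides $g$. We can draw $L_1$ by choosing uniform $v_1,\ldots,v_b\in R/sR$ and conditioning on their generating $R/sR$. That event has probability at least $\prod_f(1-|f|^{-b})=1-q^{1-b}\ge\frac12$, where $f$ runs over all monic irreducibles. For each monic $c\mid s$, at most $|c|$ elements of $R/sR$ have order $c$. Hence
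\[
\E|g|^{-1}\le2\sum_{c\mid s}\frac{|c|}{|s|}\cdot\frac1{|c|}=\frac{2\tau(s)}{|s|},
\]
and the theorem follows from \eqref{eq:err}.
\end{proof}

\subsection{Probability for the Projected Sequence}\label{combine}

We need one fact about the infinite sequence. For square blocks it is in substance due to \citet{HJS16,HJS18}. The proof below also covers rectangular blocks.

\begin{lem}\label{lem:inf}
For each monic irreducible $f$, let $\rho_f$ be the number of the first $r$ invariant factors of $xI-A$ that $f$ divides. Then
\[
P_r(A)\ge\prod_f\prod_{i=0}^{\rho_f-1}(1-|f|^{i-a})(1-|f|^{i-b}),
\]
with equality if $xI-A$ has at most $r$ nontrivial invariant factors.
\end{lem}
\begin{proof}
The primary components of $\phi$ and $\psi$ are independent, so fix $f$. Let the $f$-component of $M_A$ have exponents $\lambda_1\ge\cdots\ge\lambda_m>0$. Put $\lambda_i=0$ for $i>m$, and $\rho=\min(r,m)$. If $m\le r$, the component is preserved exactly when $\phi$ maps onto it and $\psi$ is injective on it. These events say that uniformly random $m\times b$ and $a\times m$ matrices over $R/fR$ have rank $m$. This gives the equality.

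In general let $\hat R$ be the completion of $R$ at $f$. The $f$-component of $\psi\phi$ is induced by $T_1$, where
\[
T_j=\sum_{i=j}^mf^{-\lambda_i}u^{(i)}(v^{(i)})^T
\]
and the $u^{(i)}\in\hat R^a$, $v^{(i)}\in\hat R^b$ are independent and uniform. Write the Smith form of $T_j$ as $\operatorname{diag}(f^{-\mu_1},f^{-\mu_2},\ldots)$ with $\mu_1\ge\mu_2\ge\cdots$, allowing $-\infty$. The positive $\mu_h$ are the exponents of the image of $T_j$ modulo $\hat R^a$. This image is a subquotient of $\bigoplus_{i\ge j}R/f^{\lambda_i}R$, so $\mu_h\le\lambda_{j+h-1}$. Call $T_j$ \emph{good} if equality holds for $h\le\rho-j+1$. Then $T_{\rho+1}$ is good, and we want the probability that $T_1$ is good.

Condition on a good $T_{j+1}$ and put $c=\rho-j$. After changes of basis, $T_{j+1}$ is in Smith form, with exponents $\mu_h$, and $u=u^{(j)}$, $v=v^{(j)}$ are still uniform. For $i,l>c$, the minor of $T_j$ on rows $1,\ldots,c,i$ and columns $1,\ldots,c,l$ is
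\[
f^{-(\lambda_j+\cdots+\lambda_\rho)}(u_iv_l+C_{il}),
\]
where $C_{il}=0$ for $i\ne l$ and $C_{ii}=f^{\lambda_j-\mu_i}+\sum_{h\le c}f^{\mu_h-\mu_i}u_hv_h\in\hat R$. So $T_j$ is good if the matrix $(u_iv_l+C_{il})_{i,l>c}$ is nonzero modulo $f$. The matrix $C$ is independent of the $u_i,v_l$ with $i,l>c$. Zero is the most likely value of a random outer product over $R/fR$, since any other value has at most $|f|-1$ factorizations. Hence $T_j$ is good with conditional probability at least $(1-|f|^{c-a})(1-|f|^{c-b})$. Multiply over $j=\rho,\ldots,1$.
\end{proof}

\begin{thm}\label{thm:given}
Let $A\in\F_q^{n\times n}$, $1\le r<\min(a,b)$ and $N\ge0$, and let $\varepsilon$ be as in \eqref{eq:eps}.
\begin{enumerate}
\item In all cases, $P_r(A,N)\ge P_r(A)\bigl(1-(1+\varepsilon)(1-Z(n,N))\bigr)$.
\item If $\deg\minpoly(A)\ge(1+\theta)n/\min(a,b)$ with $\theta>0$, then
\[
P_r(A,N)=\sum_{\nu\le n}\Prob(S\text{ is $r$-faithful},\ \nu(S)=\nu)\,Z(\nu,N)+O(q^{-\gamma n}).
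\]
\item If $xI-A$ has at most $r$ nontrivial invariant factors, then
\[
P_r(A,N)=Z(n,N)\prod_f\prod_{i=0}^{\rho_f-1}(1-|f|^{i-a})(1-|f|^{i-b})+O(q^{-\gamma n}).
\]
\end{enumerate}
Here $\gamma>0$ and the implied constants depend only on $q,a,b,r$ and, in part 2, on $\theta$.
\end{thm}
\begin{proof}
Faithfulness depends only on the class of $M(S)$. Condition on an $r$-faithful class, of dimension $\nu\le n$. By lemma \ref{lem:det} we must estimate $\Prob(\alpha+\beta\le N)$. By lemma \ref{lem:indep}, $\alpha$ and $\beta$ come from independent uniform lattices. Let $\alpha^*,\beta^*$ be as after \eqref{eq:Z}, independent of $\alpha,\beta$.

Part 1. Theorem \ref{thm:bounds} gives $\Prob(\beta>t)\le(1+4q^{-\lfloor b/2\rfloor})\Prob(\beta^*>t)$ for $bt\ge\nu$, and this is trivial for $bt<\nu$. The analogous bound holds for $\alpha$. Replacing first $\beta$ and then $\alpha$, we get
\[
\Prob(\alpha+\beta>N)\le(1+\varepsilon)\Prob(\alpha^*+\beta^*>N)\le(1+\varepsilon)(1-Z(n,N)).
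\]

Part 2. The first invariant factor of $M(S)$ is $s=\minpoly(A)$, so $\nu/b-\deg s\le-\theta n/b$. We compare $\Prob(\beta\le t)$ with $\sigma_b(k)$, where $k=bt-\nu$. Both vanish for $k<0$. For $0\le k\le\theta n/(2b^2)$, theorem \ref{thm:limit} bounds their difference by $2\tau(s)q^{b-\theta n/(2b)}$. The usual divisor bound gives $\tau(s)=q^{o(n)}$, uniformly for $\deg s\le n$. For larger $k$ both quantities lie in $[1-q^{-k},1]$. So the distribution functions of $\beta$ and $\beta^*$ differ by $O(q^{-\gamma n})$, uniformly in $t$. The same holds for $\alpha$ and $\alpha^*$. Replacing one variable at a time gives $\Prob(\alpha+\beta\le N)=Z(\nu,N)+O(q^{-\gamma n})$.

Part 3. Here $\deg\minpoly(A)\ge n/r$, so part 2 applies with $\theta=1/r$. An $r$-faithful $S$ has $\nu(S)=n$, and lemma \ref{lem:inf} gives its probability.
\end{proof}

\subsection{Examples}\label{examples}

Take $q=2$, $a=b=2$ and $r=1$, and write $C_f$ for the companion matrix of $f$. For even $n$ we have $Z(n,n)=\sigma_2(0)^2=1/4$. Let $f$ be irreducible of degree $d$, let $h=x^2+x+1$, and consider
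\[
A_1=C_{f^2},\qquad A_2=C_f\oplus C_f,\qquad A_3=C_f\oplus C_f\oplus C_h .
\]
In each case take $N$ equal to the order $n$ of the matrix, and let $d\to\infty$.

By part 3 of theorem \ref{thm:given}, $P_1(A_1,n)\to1/4$. For $A_2$, with probability tending to $1$ we have $M(S)\cong(R/fR)^2$. Then both lattices equal $fR^2$ and $\alpha=\beta=d$, so $P_1(A_2,n)\to1$. For $A_3$, with probability tending to $1$ the two lattices are $f$ times those of the projection of $C_h$. Success then requires exactly that the two $2\times2$ blocks projecting $C_h$ be nonsingular. So $P_1(A_3,n)\to(6/16)^2\approx0.141$, whereas $P_1(A_3)Z(n,n)\to(15/16)^2/4\approx0.220$.

Thus the formula of part 2 can fail in either direction when the minimal polynomial has degree near $n/b$. The last example also shows that part 1 would be false with $\varepsilon=0$.

\section{Probability Bounds: Arbitrary Matrix, Given Length}\label{worst}

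The worst case for the infinite sequence is attained by a matrix to which part 3 of theorem \ref{thm:given} applies. This is why the lower bound in part 1 is nearly attained. Put
\[
\kappa_r=\prod_{i=1}^r(1-q^{i-a})(1-q^{i-b}).
\]

\begin{lem}\label{lem:extremal}
The minimum $P_r(n)$ is attained by a matrix with at most $r$ nontrivial invariant factors. Moreover $P_r(n)>\kappa_r$, and $P_r(n)\to\kappa_r$ as $n\to\infty$.
\end{lem}
\begin{proof}
Given $A$, keep its first $r$ invariant factors, and multiply the first by a power of $x$ to restore the order $n$. No $\rho_f$ decreases, so by lemma \ref{lem:inf} the probability does not increase. By the Euler product $\prod_f(1-|f|^{-j})=1-q^{1-j}$ for $j\ge2$, setting every $\rho_f=r$ in that lemma gives $\kappa_r$. Only finitely many $\rho_f$ are nonzero, so $P_r(n)>\kappa_r$. For any finite set of irreducibles and all large $n$, some matrix with exactly $r$ nontrivial invariant factors has $\rho_f=r$ on that set. This gives the limit.
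\end{proof}

For $r=1$, list the monic irreducibles $f_1,f_2,\ldots$ by nondecreasing degree, and let $j$ be maximal with $\deg(f_1\cdots f_j)\le n$. Lemmas \ref{lem:inf} and \ref{lem:extremal} give
\[
P_1(n)=\prod_{i=1}^j(1-|f_i|^{-a})(1-|f_i|^{-b}).
\]
For $a=b$ this is the formula of \citet[theorem 20]{HJS16}. For $a=b$ and general $r$, see \citet[theorem 16]{HJS18}.

\begin{thm}\label{thm:main}
Let $q$ be a prime power and $1\le r<\min(a,b)$. For $n\ge1$ and $N\ge0$, let $Z=Z(n,N)$ and $\varepsilon$ be given by \eqref{eq:Z} and \eqref{eq:eps}. Then
\[
P_r(n)\bigl(Z-\varepsilon(1-Z)\bigr)\ \le\ P_r(n,N)\ \le\ P_r(n)Z+O(q^{-\gamma n}).
\]
If $0<\theta\le1/r$, the minimum of $P_r(A,N)$ over the matrices with $\deg\minpoly(A)\ge(1+\theta)n/\min(a,b)$ equals
\[
P_r(n)Z+O(q^{-\gamma n}).
\]
Here $\gamma>0$ and the implied constants depend only on $q,a,b,r$ and, in the second statement, on $\theta$.
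\end{thm}
\begin{proof}
The lower bound is trivial if $Z-\varepsilon(1-Z)$ is negative. Otherwise it follows from part 1 of theorem \ref{thm:given} and $P_r(A)\ge P_r(n)$.

Let $A^*$ be the matrix of lemma \ref{lem:extremal}. Part 3 of theorem \ref{thm:given} gives $P_r(A^*,N)=P_r(n)Z+O(q^{-\gamma n})$, which proves the upper bound.

Since $\deg\minpoly(A^*)\ge n/r\ge(1+\theta)n/\min(a,b)$, the matrix $A^*$ belongs to the restricted class. For any $A$ in that class, part 2 of theorem \ref{thm:given} and $Z(\nu,N)\ge Z$ give $P_r(A,N)\ge P_r(n)Z-O(q^{-\gamma n})$.
\end{proof}

\subsection{Approximations}

The first corollary restates the theorem as a relative estimate of the probability of failure.

\begin{cor}\label{cor:rel}
For fixed $q,a,b,r$ with $1\le r<\min(a,b)$, uniformly in $N$,
\[
1-O(q^{-\gamma n})\ \le\ \frac{1-P_r(n,N)}{1-P_r(n)Z(n,N)}\ \le\ 1+\varepsilon .
\]
In particular, $1-P_r(n,N)\le(1+\varepsilon)(1-\kappa_rZ(n,N))$ for all $n$ and $N$.
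\end{cor}
\begin{proof}
For the upper bound use $P_r(n)(1-Z)\le1-P_r(n)Z$ in theorem \ref{thm:main}. For the lower bound, note that the denominator is at least $q^{-b}$, by lemma \ref{lem:inf} applied to $C_{x^n}$. The last claim follows from $P_r(n)>\kappa_r$.
\end{proof}

\begin{cor}\label{cor:simple}
Let $1\le r<\min(a,b)$ and $N_0=\lceil n/a\rceil+\lceil n/b\rceil$. For all $q$ and $n$,
\begin{enumerate}
\item $P_r(n,N)=0$ if $N<N_0$,
\item $P_r(n,N_0)\ge(1-q^{-1}-q^{-2})^2P_r(n)>\kappa_r/16$,
\item if $a=b$, then $P_r(n,N_0+3)\ge(1-3q^{-2b})P_r(n)$ and $P_1(n,N_0+3)>1-2q^{1-b}$.
\end{enumerate}
\end{cor}
\begin{proof}
An $r$-faithful projection of a companion matrix has degree $n$, so $\alpha\ge\lceil n/a\rceil$ and $\beta\ge\lceil n/b\rceil$. This proves part 1.

For the other parts condition on $M(S)$, so that $\alpha$ and $\beta$ are independent. Part 2 follows from part 2 of theorem \ref{thm:bounds}. For part 3 put $t=\lceil n/b\rceil$. If $\alpha+\beta>2t+3$, then $\alpha>t+2$, or $\beta>t+2$, or both exceed $t+1$. Each of these three events has probability at most $q^{-2b}$, by part 1 of theorem \ref{thm:bounds}. Finally,
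\[
(1-3q^{-2b})(1-q^{1-b})^2\ge1-2q^{1-b}+(q^2-3)q^{-2b}>1-2q^{1-b}.\qedhere
\]
\end{proof}

\subsection{Sample Calculations and Comparison with Earlier Bounds}

Table \ref{tab} lists $1-\kappa_1Z(n,N)$ over $\F_2$. The worst case probability of failure is always at most $1+\varepsilon$ times the entry, and as $n\to\infty$ it is at least $1-o(1)$ times the entry. The passage from certain failure to essentially the reliability of the infinite sequence takes four terms.

\begin{table}[ht]
\centering
\caption{$1-\kappa_1Z(n,N)$ for $q=2$, $a=b$, $b\mid n$ and $N=2n/b+j$}\label{tab}
\smallskip
\begin{tabular}{|c||c|c|c|c||c|}
\hline
$b$&$j=0$&$j=1$&$j=2$&$j\ge3$&$\varepsilon$\\
\hline
16&0.917&0.506&$8.27\cdot10^{-5}$&$6.10\cdot10^{-5}$&$<0.032$\\
22&0.917&0.506&$1.29\cdot10^{-6}$&$9.54\cdot10^{-7}$&$<0.004$\\
64&0.917&0.506&$2.94\cdot10^{-19}$&$2.17\cdot10^{-19}$&$<2\cdot10^{-9}$\\
\hline
\end{tabular}
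\end{table}

The length $n/a+n/b+O(1)$ was proposed by \citet{Cop94}. \citet{Kal95} and \citet{KV04} justify it for generic projections, which yields probability bounds when $q$ is large compared with $n$. Over small fields, the approach of \citet{Vil97}, refined by \citet{BGL03}, asks that the left projection retain the whole generator of $\bar AV$. This is likely when $a$ is sufficiently larger than $b$, or larger than the number of nontrivial invariant factors. For square blocks and arbitrary $A$ it need not be. If $q=2$ and $A$ is the zero matrix of order $b$, then $V$ is nonsingular and $U$ singular with probability above $1/8$ for every $b$. Lemma \ref{lem:indep} lets us disregard such losses when they do not affect the leading invariant factors. \citet{EH05} and \citet{Ebe14} give upper bounds on rank deficiencies of the random block Hankel matrices involved, the latter under a genericity condition on $A$. We know of no earlier matching bounds for the worst case at finite $N$.

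There is also a one-sided problem, raised by \citet{BGL03}, of estimating the probability that $(V,AV,\ldots,A^{t-1}V)$ has rank $n$. \citet{BCRR92} found product formulas for the underlying counts when $A$ has irreducible characteristic polynomial or is a single nilpotent block. \citet{Ram23} gave an exact formula for every $A$, as a scalar product of symmetric functions. Our results supply estimates for this probability. Conditional on $V$ generating $M_A$, the kernel of $\phi$ is a uniform lattice, so theorems \ref{thm:bounds} and \ref{thm:limit} apply to it directly.

The weight $1/\#\Gamma(d)$ in \eqref{eq:mass} is the usual mass of a vector bundle on the projective line. Convergence to it is an instance of a known principle, the equidistribution of Hecke points. See \citet{COU01} over number fields, and \citet{ST13} for related results on bundles of rank two. Theorem \ref{thm:limit} is an elementary version with an explicit error, and lemma \ref{lem:mean} is an analogue of Siegel's mean value theorem. The worst case needs more than equidistribution, as $A_2$ and $A_3$ show. It rests on theorem \ref{thm:bounds}, which holds for every type.

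\section{Conclusion}\label{concl}

The worst case analysis of minimal polynomial preservation extends from the infinite projected sequence to the terms that the algorithm computes. For $r<\min(a,b)$, theorem \ref{thm:main} bounds the probability of failure for every field, matrix and length. For large $n$ the bound is sharp up to the factor $1+\varepsilon$. Among matrices whose minimal polynomial has degree at least $(1+\theta)n/\min(a,b)$, with $0<\theta\le1/r$, the worst case is determined up to an error exponentially small in $n$.

We have not found the exact value of $P_r(n,N)$ over all matrices. The examples of subsection \ref{examples} indicate that it involves small matrices padded with equal companion blocks, even when $n$ is large. It would also be interesting to know whether $\pi_k\ge\prod_{i>k}(1-q^{-i})$ for every type. That would replace the exponent $\lfloor b/2\rfloor$ in theorem \ref{thm:bounds} by $b-1$.

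\end{document}
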